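# One Observation Scrambles Discontinuous VAMP in $\log_2\log n$ Iterations

Claude

*Autonomous unpublished manuscript*

Vector Approximate Message Passing (VAMP) follows its State Evolution (SE) even when its proximal operator jumps, provided the Onsager term accounts for the jumps. We ask how the iterates respond when a single observation is changed. With a Lipschitz denoiser, the change needs at least order $\log n$ iterations to become visible. We prove that with jumps, the mean squared distance between the two runs after $t$ iterations has order $n^{-2^{-t}}$. The runs therefore separate at iteration $\log_2\log n+O(1)$. At an SE fixed point they separate along a deterministic profile, whose leading constant is determined by an integral over the jump set. Both runs keep following SE, with polynomially small error, for $o(\log n/\log\log n)$ iterations. For $\ell_0$-penalized regression, changing one response changes order $n^{1/2},n^{3/4},n^{7/8},\dots$ of the selected variables in successive iterations.

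## 1 Introduction

Many estimators of a signal $\theta_0$ with rows in $\mathbb R^d$, observed through $y=\Psi\theta_0+\text{noise}$, minimize
$$\sum_i\ell\big(y_i-(\Psi\theta)_i\big)+\sum_j\mathrm{pen}(\theta_j).$$
We consider problems in which one of $\ell$ and $\mathrm{pen}$ is quadratic and the other is a non-convex function $f$. VAMP [2] alternates between the two proximal operators, and that of $f$ may be discontinuous. Liu, Adhikari and Pandit [1] showed that SE remains valid for any fixed number of iterations once an integral over the jump set is added to the Onsager term.

SE describes the empirical distribution of one run. It does not say whether a second run, on almost the same data, returns almost the same estimate. *For how many iterations is the corrected VAMP insensitive to one observation?*

For Lipschitz denoisers, the mean squared distance between the runs is at most $C^{t+1}/n$, where $n$ is the number of rows. Jumps suggest a different rule. If the inputs are at mean squared distance $\Delta$, a fraction of order $\sqrt\Delta$ of the rows should straddle the jump set, and each such row changes by a constant. Iterating $\Delta\mapsto\sqrt\Delta$ from $1/n$ gives $n^{-2^{-t}}$.

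There are two obstacles to a proof. The distance starts far below the fluctuations of an empirical average. Moreover, the error of an $L^2$ coupling with SE undergoes the same amplification, so such a coupling fails on the time scale that we want to study.

**Main contributions.**

- First, we prove that a recursion on $d\times d$ matrices tracks the distance between the runs with *relative* error $n^{-c}$, from order $1/n$ to order one (Theorem 1).
- Second, we show that the separation is a cutoff and identify its profile (Theorem 2). In isotropic examples, the amplification constant is proportional to the jump correction of [1].
- Finally, we extend the SE prediction of the error to $o(\log n/\log\log n)$ iterations with discontinuous denoisers. The amplification itself makes this possible. It keeps a fixed amount of fresh Gaussian randomness in every iterate, and this randomness smooths the jumps.

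We use the Onsager terms computed by SE, as in [3]. The kernel estimate of these terms proposed in [1] is not analyzed here.

**Related work.** The SE theorems for discontinuous denoisers [1, 3] concern one run and a fixed number of iterations. Growing horizons are treated in [4, 5, 6] under Lipschitz conditions. Recursions for the overlap of two iterates go back to Bolthausen [7].

The square-root rule is known from the mean-field theory of binary neural networks [8, 9, 10]. It also underlies rigorous noise sensitivity results for feed-forward sign networks [11], whose layers have independent weights. VAMP reuses one matrix and its transpose, and we know of no rigorous separation time in that setting.

Our proof borrows the sequential exposure of a Haar matrix from [2, 12] and the decomposition of iterates into Gaussian arrays plus a remainder from [6]. Lemma 3 is a weighted, matrix-valued form of a formula of Poliakovsky [13]. Our use of Thompson's metric is standard in nonlinear Perron–Frobenius theory [14].

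**Organization of the paper.** Section 2 collects facts about proximal operators. Section 3 defines the two runs and the recursion for their distance, and Section 4 gives applications. Section 5 states the main results and Section 6 proves Theorem 1. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Elements of $E=\mathbb R^d$ are row vectors, and $d$ is fixed. We write $u\otimes v=u^\top v$, $v^{\otimes2}=v\otimes v$ and $\|v\|_\Delta^2=v\Delta v^\top$. The norm $\|\cdot\|$ is Euclidean or Frobenius. For arrays with $n$ rows,
$$\langle u,v\rangle=\tfrac1n u^\top v,\qquad |u|^2=\operatorname{tr}\langle u,u\rangle .$$
*Thompson's distance* $\mathsf d(\Delta,\Delta')$ is the least $s$ with $e^{-s}\Delta'\preceq\Delta\preceq e^s\Delta'$. It is a complete metric on positive definite matrices [14]. Constants $c,C>0$ do not depend on $n$ or $t$.

For $\beta\in\mathrm{BV}_{\sf loc}$, we denote by $J$, $\mathbf n$ and $[\beta]$ its jump set, jump normal and jump. The $(d-1)$-dimensional Hausdorff measure is $\mathcal H$.

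### 2.2 Proximal operators

Throughout, $f:E\to\mathbb R$ is lower semicontinuous and satisfies $|f(u)-f(v)|\le K(1+\|u-v\|)$. This covers the $\ell_q$ penalties for $0\le q<1$, the rank penalty and the Cauchy loss. We fix a measurable selection
$$\operatorname{prox}_f(v,\gamma)\in\arg\min_u\ \tfrac12\|u-v\|_\gamma^2+f(u).$$

**Definition 1 (Tame functions).** A bounded measurable $\beta\in\mathrm{BV}_{\sf loc}$ is *tame* if there are measurable functions $\omega_\rho\ge\sup_{\|u\|\le\rho}\|\beta(\cdot+u)-\beta(\cdot)\|$ such that $\mathbb E\,\omega_\rho(X)\le C_s\rho$ for all $\rho,s>0$ and every Gaussian $X$, of any mean, with $\operatorname{Cov}X\succeq sI$.

**Lemma 1 (Proximal operators are tame).** *If $K^{-1}I\preceq\gamma\preceq KI$, then $\operatorname{prox}_f(\cdot,\gamma)-\mathrm{id}$ is tame, with constants depending only on $K$ and $d$. At $\mathcal H$-almost every point of $J$, the jump is a nonzero multiple of $\mathbf n\gamma^{-1}$.*

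**Lemma 2 (Lipschitz continuity in $L^1$).** *Let $\beta$ be tame. Let $X,V$ be affine functions of a standard Gaussian vector $\xi$ of fixed dimension, with $\operatorname{Cov}X\succeq sI$. Then*
$$\mathbb E\big[e^{\|\xi\|^2/8}\,\|\beta(X+V)-\beta(X)\|\big]\le C_s\,(\mathbb E\|V\|^2)^{1/2}.$$

**Lemma 3 (Only jumps contribute to squared increments).** *Let $\beta$ be tame. Let $N,W,V$ be independent, with $N$ a centered non-degenerate Gaussian and $V\sim\mathcal N(0,\Delta)$. Let $\mathsf p$ be the density of $X=N+W$. As $s\downarrow0$, uniformly over $\operatorname{tr}\Delta=1$,*
$$\frac1s\,\mathbb E\big(\beta(X+\tfrac s2V)-\beta(X-\tfrac s2V)\big)^{\otimes2}\longrightarrow\sqrt{\tfrac2\pi}\int_J\mathsf p\,\|\mathbf n\|_\Delta\,[\beta]^{\otimes2}\,d\mathcal H .$$

These lemmas are proved in Appendix A. They allow the derivative to have a Cantor part.

## 3 Two Runs of VAMP

### 3.1 VAMP and its State Evolution

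We subtract the ground truth from every iterate, as in [2]. Since one proximal operator is affine, VAMP becomes
$$q_t=U^\top a_t,\qquad b_t=\Lambda_tq_t+h_t,\qquad r_t=Ub_t,\qquad a_{t+1}=\phi_t(r_t,w),\qquad t\ge0. \tag{1}$$
Here $U$ is a Haar orthogonal $n\times n$ matrix, all arrays lie in $E^n$, and $(\Lambda_tq)_i=q_i\Lambda_{t,i}$ for $d\times d$ matrices $\Lambda_{t,i}$. The arrays $a_t,b_t$ are the errors of the extrinsic estimates $\tilde r_t,\tilde q_t$ of [1]. The map $\phi_t$ acts row by row:
$$\phi_t(v,w)=v+\beta_t(v+w),\qquad \beta_t(v)=\big(\operatorname{prox}_f(v,\gamma_t)-v\big)(I-D_t)^{-1}.$$
The array $w$ is the signal when $f$ is the penalty, and minus the noise when $f$ is the loss. Its rows are i.i.d. copies of a random vector $W$. The error of the estimate is
$$x_{t+1}=r_tD_t+a_{t+1}(I-D_t), \tag{2}$$
which equals $\operatorname{prox}_f(r_t+w,\gamma_t)-w$.

Let $\mu_0$, $H_t$ and $\mathcal T_t(M)$ be the limits of $\langle a_0,a_0\rangle$, $\langle h_t,h_t\rangle$ and $\frac1n\sum_i\Lambda_{t,i}^\top M\Lambda_{t,i}$. With $N_t\sim\mathcal N(0,\tau_t)$ independent of $W$, SE reads
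$$\begin{aligned}\tau_t&=\mathcal T_t(\mu_t)+H_t,& X_{t+1}&=\operatorname{prox}_f(N_t+W,\gamma_t)-W,\\ D_t&=\tau_t^{-1}\mathbb E[N_t\otimes X_{t+1}],&\mu_{t+1}&=\mathbb E\,\phi_t(N_t,W)^{\otimes2}.\end{aligned}$$
For an $\mathrm{SBV}_{\sf loc}$ proximal operator, Stein's lemma in [1] identifies $D_t$ as the corrected Onsager term $\mathsf A+\mathsf C$, the mean Jacobian plus the jump correction. The definition of $D_t$ gives
$$\mathbb E[N_t\otimes\phi_t(N_t,W)]=0. \tag{3}$$

**Assumption 1 (Problem structure).** The precisions $\gamma_t$ are deterministic. For all $t$, the matrices $\gamma_t$, $H_t$ and $\mathcal T_t(I)$ are $\succeq K^{-1}I$, and $\gamma_t$, $\tau_t$, $\mathcal T_t$ and $(I-D_t)^{-1}$ have norm at most $K$.

We call SE *stationary* if $\gamma_t,\tau_t,\mathcal T_t$ do not depend on $t$, and we then drop the index.

### 3.2 The perturbed run

Fix $0<\vartheta<2$ and let $\varepsilon=n^{-\vartheta}$. Changing one observation corresponds to $\vartheta=1$. The second run uses the same $U$, but has inputs $a_0',h_t'$ and the update
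$$a'_{t+1}=\phi_t(r_t',w)+\nu_{t+1}.$$
The term $\nu_{t+1}$ may be any function of the inputs and of $r_0,r_0',\dots,r_t,r_t'$ with $|\nu_{t+1}|^2\le K\varepsilon$. We define $x_t'$ by (2). A dot denotes the difference between the runs, as in $\dot r_t=r_t'-r_t$. Our object of study is
$$\Delta_t=\langle\dot r_t,\dot r_t\rangle .$$

### 3.3 A recursion for the distance

For $0\preceq\Delta\preceq2\tau_t$, let $N^\pm=\bar N\pm V/2$, where $\bar N\sim\mathcal N(0,\tau_t-\Delta/4)$, $V\sim\mathcal N(0,\Delta)$ and $W$ are independent. Define
$$\Phi_t(\Delta)=\mathbb E\big(\phi_t(N^+,W)-\phi_t(N^-,W)\big)^{\otimes2},\qquad \mathsf F_t=\mathcal T_{t+1}\circ\Phi_t .$$
The predicted distances are
$$\bar\Delta_0=\mathcal T_0\langle\dot a_0,\dot a_0\rangle+\langle\dot h_0,\dot h_0\rangle,\qquad\bar\Delta_{t+1}=\mathsf F_t(\bar\Delta_t).$$
Writing $\mathsf p_t$ for the density of $N_t+W$, we also set
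$$\mathcal J_t(\Delta)=\sqrt{\tfrac2\pi}\int_J\mathsf p_t\,\|\mathbf n\|_\Delta\,[\beta_t]^{\otimes2}\,d\mathcal H .$$
The jump correction $\mathsf C$ integrates the same density over the same surface. It is linear in the jump, whereas $\mathcal J_t$ is quadratic.

**Proposition 1 (The distance map).** *Under Assumption 1, the following hold.*

*(a) $\Phi_t$ is monotone for $\preceq$, and $s\mapsto\Phi_t(s\Delta)$ is concave on $[0,1]$. Hence $\mathsf F_t$ does not increase Thompson's distance. Moreover,*
$$\mathsf F_t(\Delta)\preceq2\tau_{t+1}-2H_{t+1},\qquad\|\Phi_t(\Delta)-\Phi_t(\Delta')\|\le C\|\Delta-\Delta'\|^{1/2}.$$

*(b) For each $t$, $\Phi_t(\Delta)=\mathcal J_t(\Delta)+o(\sqrt{\operatorname{tr}\Delta})$ as $\Delta\to0$.*

*(c) The bound*
$$\Phi_t(\Delta)\succeq c\sqrt{\operatorname{tr}\Delta}\;I\qquad\text{for all }t\text{ and }0\preceq\Delta\preceq2\tau_t \tag{4}$$
*holds if SE is stationary and no union of two linear hyperplanes contains $\mathbf n$ at $\mathcal H$-almost every point of $J$. It also holds, without stationarity, for $f(v)=\lambda\mathbf 1\{v\ne0\}$ with $\lambda>0$.*

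The proof is in Appendix B. For $d=1$, the condition on the normals says only that there is a jump. For $d>1$, it excludes cases such as entrywise thresholding, where the columns may never interact.

## 4 Applications to Non-Convex M-Estimators

### 4.1 Group sparse regression

We take $f(v)=\lambda\mathbf 1\{v\neq0\}$ and the orthogonal design of [1], namely $\Psi=[I_m\ 0]U^\top$ with $n/m=\kappa>1$. The rows of $\theta_0$ are i.i.d. with a finite fourth moment, and the noise rows $z_i$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

When VAMP starts from zero, the formulas of [1, Section 4.1] give $w=\theta_0$, $a_0=-\theta_0$ and
$$(\Lambda_{t,i},(h_t)_i)=\begin{cases}(-(\kappa-1)I,\ \kappa z_i),&i\le m,\\ (I,\ 0),&i>m.\end{cases}$$
Thus $\mathcal T_t(M)=(\kappa-1)M$ and $H_t=\kappa\sigma^2I$. Adding a fixed $u\ne0$ to the response $y_1$ gives $\bar\Delta_0=\kappa^2u^{\otimes2}/n$.

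**Corollary 1 (Changing one response).** *In this setting, suppose SE satisfies Assumption 1, and let $T_n=o(\log n/\log\log n)$. With probability tending to one, for all $1\le t\le T_n$:*

*(a) the number of rows selected by exactly one of the two runs lies between $cn^{1-2^{-t}}$ and $Cn^{1-2^{-t}}$;*

*(b) both mean squared errors are within $n^{-c}$ of the SE value;*

*(c) if $t\ge\log_2\log n$, the average of the two estimates has mean squared error at least $c$ below the SE value.*

At an SE fixed point with a rotation-invariant prior and scalar matrices, the jump set is a sphere and the jump has height $\mathsf j=\sqrt{2\lambda/\gamma}$. Then $\mathsf C I=\mathsf j\int_J\mathsf p\,\mathbf n^{\otimes2}d\mathcal H$, and the constant of Theorem 2 below is
$$\Delta_*=\frac2\pi\left(\frac{(\kappa-1)\,\mathsf j\,\mathsf C}{(1-\mathsf A-\mathsf C)^2}\right)^2I .$$

**Remark 1 (Such fixed points exist).** Take $d=2$ and the Bernoulli–Gaussian prior with sparsity $p_{\sf nz}<1/\kappa$. Choose $k$ so that $\chi=(1+k^2/2)e^{-k^2/2}$ satisfies $\chi+p_{\sf nz}<1/\kappa$, and put $\mathsf j=k\sqrt\tau$. The formula for $\mathsf A+\mathsf C$ in [1] gives $D<1/\kappa$. As $\tau\to\infty$, we have $\mu/\tau\to\chi/(1-\chi)<1/(\kappa-1)$. By continuity, $\tau=\kappa\sigma^2+(\kappa-1)\mu$ has a solution. It is an SE fixed point for $\gamma=(1-\kappa D)/(\kappa(1-D))$ and $\lambda=\gamma\mathsf j^2/2$.

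### 4.2 Cauchy regression

For the Cauchy loss with $d=2$ and $\gamma=\gamma_0I$, $\gamma_0<1/8$, the jump set is a circle [1]. Hence (4) holds at such SE fixed points. We assume no moments of $W$, so Cauchy noise is allowed. Changing one response changes one row of $w$. Since $\beta_t$ is bounded, this is a perturbation $\nu_t$ with $\vartheta=1$.

## 5 Large-System Limit of the Two Runs

### 5.1 Assumptions

**Assumption 2 (Inputs).** The inputs $w,a_0,a_0',(\Lambda_t,h_t,h_t')_{t\geq0}$ are jointly independent of $U$. For some $c_0>0$, with probability tending to one, the following hold for all $t\le\log n$.

1. $\max_i\|\Lambda_{t,i}\|\le K$ and $\|\frac1n\sum_i\Lambda_{t,i}\|\le n^{-c_0}$.
2. The averages defining $\mu_0$, $H_t$ and $\mathcal T_t(M)$, for $\|M\|\le1$, are within $n^{-c_0}$ of these limits.
3. $|\dot a_0|^2,|\dot h_t|^2\le K\varepsilon$ and $\operatorname{tr}\bar\Delta_0\ge\varepsilon/K$.
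4. $\|\langle a_0,\dot a_0\rangle\|+\|\langle h_0,\dot h_0\rangle\|\le n^{-c_0}\sqrt\varepsilon$.

The centering in item 1 comes from the Onsager term of the quadratic step. Item 4 says that the perturbation is not aligned with the inputs. All four items hold in Section 4.1 with $c_0=1/4$, by Chebyshev's inequality.

**Assumption 3 (Jumps).** The bound (4) holds.

### 5.2 Main results

**Theorem 1 (Distance between the runs).** *Suppose Assumptions 1–3 hold and $T_n=o(\log n/\log\log n)$. With probability tending to one, for all $1\le t\le T_n$:*

*(a) $\langle x_t,x_t\rangle$ and $\langle x'_t,x'_t\rangle$ are within $n^{-c}$ of $\mathbb EX_t^{\otimes2}$;*

*(b) $\mathsf d(\Delta_t,\bar\Delta_t)\le n^{-c}$;*

*(c) all eigenvalues of $\Delta_t$ and of $\langle\dot x_t,\dot x_t\rangle$ lie between $c\,\varepsilon^{2^{-t}}$ and $C\varepsilon^{2^{-t}}$.*

Put $t_*=\log_2\log(1/\varepsilon)$. By (c), within this horizon the distance vanishes if and only if $t-t_*\to-\infty$.

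**Theorem 2 (Cutoff profile).** *Suppose in addition that SE is stationary. Then $\mathcal T\circ\mathcal J$ has a unique positive definite fixed point $\Delta_*$, and $\mathsf F$ has a unique nonzero fixed point $\Delta_\infty$. The limit*
$$\mathsf P(u)=\lim_{k\to\infty}\mathsf F^{k}\big(e^{-2^{k-u}}\Delta_*\big)$$
*exists for every real $u$, where $\mathsf F^k$ is the $k$-th iterate. It satisfies*
$$\lim_{u\to-\infty}e^{2^{-u}}\mathsf P(u)=\Delta_*,\qquad\lim_{u\to+\infty}\mathsf P(u)=\Delta_\infty\succ0 .$$
*For every $t_n\to\infty$,*
$$\max_{t_n\le t\le T_n}\mathsf d\big(\Delta_t,\mathsf P(t-t_*)\big)\to0\quad\text{in probability.}$$

The profile $\mathsf P$ does not depend on the perturbation. In particular, neither the profile nor its location depends on the fixed amount by which one response is changed.

## 6 Proof of Theorem 1

We write $A\lesssim B$, or $A=\tilde O(B)$, if $\|A\|\le(\log n)^CB$. We work on the event in Assumption 2 and put
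$$\rho_t=|\dot r_t|,\qquad\eta_*=n^{-\min\{c_0,\ \vartheta/4,\ (2-\vartheta)/4\}} .$$

### 6.1 Replacing the Haar matrix by Gaussian arrays

Call an $n\times2d$ array $O$ a *frame* if $\langle O,O\rangle=I$. For $t=0,1,\dots,T_n$, make the following measurable choices.

- Choose a frame $O_t$ orthogonal to $O_{<t},\hat Z_{<t}$ such that the columns of $a_t,a_t'$ lie in the span of $O_{\le t},\hat Z_{<t}$. Reveal $\hat Y_t=U^\top O_t$.
- Choose a frame $O_t'$ orthogonal to $O'_{<t},\hat Y_{\le t}$ such that the columns of $b_t,b_t'$ lie in the span of $O'_{\le t},\hat Y_{\le t}$. Reveal $\hat Z_t=UO_t'$.

The *innovation* of $a_t$ or $a_t'$ is the Gram matrix of its projection onto $O_t$. The innovations of $b_t,b_t'$ are defined in the same way with $O_t'$.

By Haar invariance, $\hat Z_t$ is conditionally uniform among frames orthogonal to the $n\times j$ array $B=(O_{\le t},\hat Z_{<t})$, where $j$ is deterministic. Independently of everything else, draw a standard Gaussian $j\times2d$ matrix $\Gamma$ and a standard $2d\times2d$ Wishart matrix $\Omega$ with $n-j$ degrees of freedom. Then
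$$Z_t=n^{-1/2}\big(\hat Z_t\Omega^{1/2}+B\Gamma\big)$$
is a standard Gaussian array independent of the past. Construct $Y_t$ from $\hat Y_t$ likewise. The arrays $Y_0,Z_0,Y_1,\dots$ are i.i.d. and independent of the inputs.

Let $\mathcal G$ be the event that $\|\Gamma\|\le n^{-6}$ and $\|\Omega-nI\|\le n^{-6}$ at every step. On $\mathcal G$, each hatted array is within $Cn^{-6}$ of its Gaussian version in Frobenius norm. By the Bartlett decomposition, it suffices for $\mathcal G$ that $O(T_n^2)$ independent scalars fall into intervals of probability at least $n^{-C}$ each. Hence $\mathbb P(\mathcal G)\ge e^{-\log^3n}$ for large $n$.

The event $\mathcal G$ is independent of $U$ and the inputs. So for any event $\mathcal B$ determined by them,
$$\mathbb P(\mathcal B)\le e^{\log^3n}\,\mathbb P(\mathcal B\cap\mathcal G).$$
We may therefore work on $\mathcal G$ and discard $e^{O(\log^2n)}$ events of probability $O(e^{-\log^4n})$ each. We first discard the event that some Gaussian entry exceeds $\log^3n$ in absolute value.

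The other discarded events come from sub-Gaussian tail bounds and from Bernstein's inequality [15, Theorem 2.10]. We use the latter in the following form. If independent variables satisfy $\sum_i\mathbb E\|S_i\|^k\le k!\,nvM^k$ for all $k\ge2$, then outside an event of probability $O(e^{-\log^4n})$,
$$\frac1n\sum_i(S_i-\mathbb ES_i)\lesssim M\big(\sqrt{v/n}+1/n\big). \tag{5}$$

### 6.2 The denoising step

Write $\mathbf Z=(Z_0,\dots,Z_t)$, and define $\mathbf Y,\hat{\mathbf Y},\hat{\mathbf Z}$ similarly. By (4), we can fix $0<s_0\le1/(4K)$ such that $\frac12\mathsf F_t(2s_0I)\succeq3s_0I$ for all $t$.

The induction hypothesis $\mathsf H_t(\eta)$ consists of four statements:

- **(H1)** $\|\langle\hat{\mathbf Y},b_t\rangle\|+\|\langle b_t,b_t\rangle-\tau_t\|\le\eta$.
- **(H2)** $\|\langle\hat{\mathbf Y},\dot b_t\rangle\|+\|\langle b_t+\frac12\dot b_t,\dot b_t\rangle\|\le\eta\rho_t$.
- **(H3)** The innovations of $b_t$ and $b_t'$ are $\succeq2s_0I$.
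- **(H4)** $\Delta_t\preceq2\tau_t$ and $\rho_t^2\ge\varepsilon/(2K)$.

Since $\Delta_t=\langle\dot b_t,\dot b_t\rangle$, these statements are determined before $Z_t$ is drawn.

**Lemma 4 (Denoising with relative accuracy).** *Suppose $\mathsf H_t(\eta)$ holds with $\eta_*\le\eta\le\sqrt{\eta_*}$. Put $a=a_{t+1}$ and $\rho=\rho_t$. Outside discarded events,*
$$\begin{aligned}\|\langle\mathbf Z,a\rangle\|+\|\langle a,a\rangle-\mu_{t+1}\|&\lesssim\eta,\\ \|\langle\mathbf Z,\dot a\rangle\|+\|\langle a+\tfrac12\dot a,\dot a\rangle\|&\lesssim\eta\sqrt\rho,\\ \|\langle\dot a,\dot a\rangle-\Phi_t(\Delta_t)\|&\lesssim\eta\rho,\end{aligned} \tag{6}$$
*and the innovations of $a$ and $a'$ are $\succeq\frac12\Phi_t(2s_0I)-o(1)I$.*

*Proof.* We drop the index on $\beta_t,\phi_t,\tau_t,\Delta_t$. By (H4) and the choice of $\eta_*$,
$$\rho\le C,\qquad\sqrt{\rho/n}+1/n\le C\eta\rho,\qquad\sqrt\varepsilon\le C\eta\sqrt\rho . \tag{7}$$

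Expanding $b_t$ in the frames gives the orthogonal decomposition $r_t=\hat{\mathbf Z}\alpha+e$, with $\alpha=\langle O'_{\le t},b_t\rangle$ and $e=O_{\le t}\langle\hat{\mathbf Y},b_t\rangle$. Likewise $\dot r_t=\hat{\mathbf Z}\dot\alpha+\dot e$. Round the entries of $\alpha,\dot\alpha$ to multiples of $n^{-6}$. Then, up to errors of Frobenius norm at most $n^{-5}$,
$$r_t=\mathbf Z\alpha+e,\qquad\dot r_t=\mathbf Z\dot\alpha+\dot e. \tag{8}$$
Here $|e|\le\eta$, $|\dot e|\le\eta\rho$ and $\|\dot\alpha\|\le2\rho$. The objects $\alpha,\dot\alpha,e,\dot e$ are determined before $Z_t$ is drawn. Let $\alpha_t,\dot\alpha_t$ be the blocks that multiply $Z_t$. By (H3), in both runs each row of the expression in (8) has conditional covariance $\succeq s_0I$.

For $x,v,w\in E$ and $g\in\mathbb R$, define
$$\begin{aligned}S^0(x,v,g,w)&=\big(g,\beta(x+w)\big)\otimes\beta(x+w),\\ S^1(x,v,g,w)&=\big(g,\beta(x+w),\beta(x+v+w)\big)\otimes\big(\beta(x+v+w)-\beta(x+w)\big).\end{aligned}$$
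Let $\mathbf g$ be a standard Gaussian row independent of $W$, and put $X=\mathbf g\alpha$ and $V=\mathbf g\dot\alpha$. Steps 1–3 show that, for each column $k$ of $\mathbf Z$ and $j\in\{0,1\}$,
$$\frac1n\sum_iS^j\big((r_t)_i,(\dot r_t)_i,\mathbf Z_{ik},w_i\big)=\mathbb ES^j(X,V,\mathbf g_k,W)+\tilde O(\eta\rho^j). \tag{9}$$
The expectation is taken with $\alpha,\dot\alpha$ fixed.

**Step 1: Averaging over $Z_t$.** The errors omitted in (8) change each summand by $\tilde O(1)$ times the values of $\min(\omega_{2n^{-5}},1)$ at the two inputs. These values are conditionally independent across rows and have mean $O(n^{-5})$. By (5), the average changes by $\tilde O(1/n)$. We may thus use (8) as if it were exact.

Given the past, Lemma 2 shows that the summands satisfy the hypothesis of (5) with $M\lesssim1$ and $v=\rho^j$. By (7), we may replace them by their conditional means. These have the form
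$$\bar S^j(m,\dot m)=\mathbb E_\xi\, S^j(m+\xi\alpha_t,\ \dot m+\xi\dot\alpha_t,\ g,\ w_i),$$
where $m,\dot m$ are the conditional means of row $i$ in (8). The variable $g$ is either a coordinate of $\xi$ or a constant of size $\tilde O(1)$.

**Step 2: Removing $e$ and $\dot e$.** By Lemma 2, $\bar S^0$ is $\tilde O(1)$-Lipschitz in $m$, and $\bar S^1$ is $\tilde O(1)$-Lipschitz in $\dot m$. We also claim that
$$\bar S^1(m+\delta,\dot m)-\bar S^1(m,\dot m)\lesssim\|\delta\|\,(\|\dot m\|+\rho). \tag{10}$$
It suffices to treat $\|\delta\|\le1$. Choose $u$ with $u\alpha_t=\delta$ and $\|u\|\le C\|\delta\|$, and substitute $\xi-u$ for $\xi$. This removes $\delta$ from the first argument and has three other effects.

- It introduces the weight $e^{u\xi^\top-\|u\|^2/2}$, which differs from one by at most $C\|u\|e^{C\|\xi\|}$.
- It moves the second argument by at most $2\rho\|u\|$.
- It moves $g$ by at most $\|u\|$.

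By Lemma 2, undoing each effect costs at most the right side of (10). This proves the claim.

First remove $\dot e_i$, at cost $\tilde O(\|\dot e_i\|)$. Then $\|\dot m\|\lesssim\rho$, so removing $e_i$ costs $\tilde O(\rho^j\|e_i\|)$. The average cost is $\tilde O(\eta\rho^j)$.

**Step 3: Averaging over the past.** For deterministic $\alpha,\dot\alpha$, the remaining summands are i.i.d. functions of the rows of $(Z_{<t},w)$. Their mean is the expectation in (9). Lemma 2 and Jensen's inequality give (5) with $M=C$ and $v=\|\dot\alpha\|^j$. There are only $e^{O(\log^2n)}$ possible rounded pairs $(\alpha,\dot\alpha)$, so a union bound proves (9).

**Step 4: Passing from $\beta$ to $\phi$.** Put
$$a^\circ=\mathbf Z\alpha+\beta(r_t+w),\qquad\dot a^\circ=\mathbf Z\dot\alpha+\beta(r_t'+w)-\beta(r_t+w).$$
On $\mathcal G$ we have $\langle\mathbf Z,\mathbf Z\rangle=I+O(n^{-5})$. By (9), the Gram matrix of $(\mathbf Z,a^\circ,\dot a^\circ)$ is therefore the second moment matrix of
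$$\big(\mathbf g,\ \phi(X,W),\ \phi(X+V,W)-\phi(X,W)\big), \tag{11}$$
up to $\tilde O(\eta\rho)$ in the entries involving $\dot a^\circ$ and $\tilde O(\eta)$ in the others. In particular, $|\dot a^\circ|^2\le C\rho$ by Lemma 2.

By (7), $|a-a^\circ|\le2\eta$ and $|\dot a-\dot a^\circ|\le C\eta\sqrt\rho$. By Cauchy–Schwarz, it now suffices to verify (6) for the moments of (11).

**Step 5: Comparison with $(N^-,N^+)$.** Let $\bar X=X+V/2$. Hypotheses (H1)–(H2) and the orthogonality of the decomposition of $r_t,\dot r_t$ give
$$\operatorname{Cov}\bar X=\tau-\tfrac14\Delta+O(\eta),\quad\operatorname{Cov}(\bar X,V)=O(\eta\rho),\quad\operatorname{Cov}V=\Delta+O(\eta^2\rho^2).$$
Here $\tau-\Delta/4\succeq\tau/2$. Regress $\bar X$ out of $V$, and use the inequality $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$ to adjust the covariance of the residual. This gives a jointly Gaussian $V^\circ\sim\mathcal N(0,\Delta)$, independent of $\bar X$, at $L^2$ distance $O(\eta\rho)$ from $V$.

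Replace $V$ by $V^\circ$, keeping $\bar X$ fixed. By Lemma 2, the moments change by $O(\eta\rho)$.

Next change the law of $\bar X$ to $\mathcal N(0,\tau-\Delta/4)$, keeping the conditional law of the other variables. The density ratio differs from one by at most $C\eta e^{\|\xi\|^2/16}$, where $\xi$ is the standardized $\bar X$. By Lemma 2, the moments involving the difference change by $O(\eta\rho)$, and the others by $O(\eta)$.

The two inputs are now $N^-$ and $N^+$. Gaussian regression and (3) give $\mathbb E[\mathbf g_k\,\phi(N^\pm,W)]=0$. Since the pair is exchangeable, the cross moment of the sum and the difference of the outputs vanishes. The two remaining moments are $\mu_{t+1}$ and $\Phi_t(\Delta)$. This proves (6).

**Step 6: The innovation.** Split $\phi(\mathbf Z\alpha+e,w)=\bar a+\zeta$ into its conditional mean given the past and a remainder. By Step 1, $|a-\bar a-\zeta|=o(1)$.

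The rows of $\zeta$ are conditionally independent, centered and uniformly sub-Gaussian. So the overlaps of $\zeta$ with $\bar a$, $O_{\le t}$ and $\hat Z_{<t}$ are $\tilde O(n^{-1/2})$. The same bound holds for $\langle Z_t,\bar a\rangle$, and then (6) gives $\langle Z_t,\zeta\rangle=o(1)$. Projecting $a$ off the span of $O_{\le t},\hat Z_{\le t}$ shows that its innovation is
$$\succeq\langle\zeta,\zeta\rangle-o(1)I. \tag{12}$$

The conditional covariance of $\zeta_i$ is bounded, and it is Lipschitz in $m$ by Lemma 2. The arguments of Steps 1–3 therefore give
$$\langle\zeta,\zeta\rangle=\mathbb E\operatorname{Cov}\big(\phi(X,W)\mid\mathbf g_{<t},W\big)+o(1),$$
where $\mathbf g_{<t}$ omits the last block of $\mathbf g$. Further conditioning can only decrease this matrix. Condition until the remaining noise in $X$ has covariance $s_0I$. Since $\operatorname{Cov}X=\tau+o(1)$, the result is $\frac12\Phi_t(2s_0I)+o(1)$, by formula (16) in Appendix B. The same argument applies to $a'$. ∎

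### 6.3 Proof by induction

The linear step is controlled by two estimates. Uniformly in coefficient matrices $\theta,\tilde\theta$ and in $h,\tilde h\in\{h_t,\dot h_t\}$,
$$\begin{gathered}\langle\mathbf Y,\Lambda_t(\mathbf Y\theta)+h\rangle\lesssim\eta_*(\|\theta\|+|h|),\\ \langle\Lambda_t(\mathbf Y\theta)+h,\Lambda_t(\mathbf Y\tilde\theta)+\tilde h\rangle-\mathcal T_t(\theta^\top\tilde\theta)-\langle h,\tilde h\rangle\lesssim\eta_*(\|\theta\|+|h|)(\|\tilde\theta\|+|\tilde h|).\end{gathered} \tag{13}$$
To see this, expand $\theta,\tilde\theta$ in the $O(T_n)$ basis matrices. Given the inputs, each resulting term is either a centered Gaussian linear form or an average of independent products of Gaussians with bounded coefficients. Assumption 2 controls the means, and the Gaussian tail bound and (5) control the deviations.

**Base case.** We have $q_0=\hat Y_0\theta$ and $\dot q_0=\hat Y_0\dot\theta$, where $(\theta,\dot\theta)^\top(\theta,\dot\theta)$ is the Gram matrix of $(a_0,\dot a_0)$. Then (13) and Assumption 2 give
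$$\Delta_0-\bar\Delta_0\lesssim\eta_*\varepsilon, \tag{14}$$
as well as (H1), (H2) and (H4) with $\eta_0=(\log n)^C\eta_*$. Both innovations equal $\tau_0+o(1)$, which gives (H3).

**Induction step.** Assume $\mathsf H_t(\eta_t)$. Put $\theta=\langle O_{\le t+1},a_{t+1}\rangle$ and $\dot\theta=\langle O_{\le t+1},\dot a_{t+1}\rangle$, and let $\mathbf Y$ now include $Y_{t+1}$. By Lemma 4,
$$|q_{t+1}-\mathbf Y\theta|\lesssim\eta_t,\qquad|\dot q_{t+1}-\mathbf Y\dot\theta|\lesssim\eta_t\sqrt{\rho_t}.$$
The matrix $(\theta,\dot\theta)^\top(\theta,\dot\theta)$ thus satisfies the estimates that (6) gives for the Gram matrix of $(a,\dot a)$. Also $|\dot h_{t+1}|\le C\eta_t\sqrt{\rho_t}$ by (7).

Substituting into (13) bounds the left sides of (H1) and (H2) at time $t+1$ by $\tilde O(\eta_t)$ and $\tilde O(\eta_t\sqrt{\rho_t})$. It also gives
$$\Delta_{t+1}-\mathsf F_t(\Delta_t)\lesssim\eta_t\rho_t . \tag{15}$$
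By (4) and Proposition 1(a), $c\rho_tI\preceq\mathsf F_t(\Delta_t)\preceq C\rho_tI$. Hence $\rho_{t+1}$ has order $\sqrt{\rho_t}$, and (H1)–(H2) hold with $\eta_{t+1}=(\log n)^C\eta_t$. The bound $\mathsf F_t\preceq2\tau_{t+1}-2H_{t+1}$ completes (H4).

For (H3), let $\theta_{t+1}$ be the last block of $\theta$. Up to a vanishing error, $b_{t+1}$ is the sum of $\zeta=\Lambda_{t+1}(Y_{t+1}\theta_{t+1})$ and an array determined before $Y_{t+1}$. The rows of $\zeta$ are conditionally independent and centered, and $\langle Y_{t+1},\zeta\rangle=o(1)$ by (13). As in (12), the innovation of $b_{t+1}$ is at least
$$\mathcal T_{t+1}(\theta_{t+1}^\top\theta_{t+1})-o(1)I\succeq\tfrac12\mathsf F_t(2s_0I)-o(1)I\succeq2s_0I .$$
The same holds for $b'_{t+1}$. Finally, $\eta_t=\eta_*n^{o(1)}$ uniformly over $t\le T_n$, so the induction runs up to $T_n$.

**Proof of (a)–(c).** By (15), $\mathsf d(\Delta_{t+1},\mathsf F_t(\Delta_t))\lesssim\eta_t$. By (14) and the Hölder bound in Proposition 1(a), $\mathsf d(\mathsf F_0(\Delta_0),\bar\Delta_1)\lesssim\sqrt{\eta_*}$. Since no $\mathsf F_t$ increases $\mathsf d$, these errors at most add up. This proves (b).

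We showed that $c\rho_tI\preceq\Delta_{t+1}\preceq C\rho_tI$. Iterating from $\rho_0^2\asymp\varepsilon$ proves (c) for $\Delta_t$, because the exponents of the constants form a geometric series.

By (6) and (8), $\langle\dot r_t,\dot a_{t+1}\rangle\lesssim\eta_t\rho_t$. So (2) gives
$$\langle\dot x_{t+1},\dot x_{t+1}\rangle=D_t^\top\Delta_tD_t+(I-D_t)^\top\Phi_t(\Delta_t)(I-D_t)+\tilde O(\eta_t\rho_t).$$
Its eigenvalues have order $\rho_t$, which completes (c).

Similarly, (H1), (H2), (6) and (8) show that $(r_t,a_{t+1})$ and $(r'_t,a'_{t+1})$ both have Gram matrix $\operatorname{diag}(\tau_t,\mu_{t+1})+\tilde O(\eta_t)$. With (2) and (3), this proves (a). ∎

## 7 Conclusion

The jump correction keeps the error of VAMP predictable for many iterations. The estimate itself is insensitive to one observation for only $\log_2\log n+O(1)$ iterations, and the same jump set governs both facts.

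Two questions remain open. One is whether the profile is unchanged when each run estimates its own Onsager terms by the kernel method of [1]. The other concerns perturbations with $\varepsilon\le n^{-2}$, for which too few rows cross the jump set for our law of large numbers to apply.

## A Proofs of the Lemmas on Tame Functions

*Proof of Lemma 1.* Let $\zeta=\operatorname{prox}_f(\cdot,\gamma)$. Comparing the objective at $\zeta(v)$ and at $v$ gives $\|\zeta(v)-v\|\le C$. Asplund's function
$$\psi(v)=\sup_u\big\{v\gamma u^\top-f(u)-\tfrac12\|u\|_\gamma^2\big\},$$
also used in [1], is finite and convex, and $\zeta(v)\gamma\in\partial\psi(v)$. Thus $\zeta\in\mathrm{BV}_{\sf loc}$. The jump part $\mathbf n\otimes([\zeta]\gamma)$ of the Hessian of $\psi$ is symmetric, which gives the direction of the jump.

Fix $v$ and put $\tilde\psi(u)=\psi(v+u)-\psi(v)-\zeta(v)\gamma u^\top\ge0$. Any subgradient of $\tilde\psi$ in the ball of radius $\rho$ has norm at most $\rho^{-1}\max_{\|u\|\le2\rho}\tilde\psi(u)$. The larger ball lies in the convex hull of the points $\pm\rho'e_j$, where $\rho'=2\sqrt d\rho$ and the $e_j$ are the coordinate vectors. Hence
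$$\sup_{\|u\|\le\rho}\|(\zeta(v+u)-\zeta(v))\gamma\|\le\frac1\rho\sum_j\big[\psi(v+\rho'e_j)+\psi(v-\rho'e_j)-2\psi(v)\big].$$
The Hessian of $m\mapsto\mathbb E\psi(X+m)$ is bounded by $C_s$, because $\nabla\psi(v)-v\gamma$ is bounded. So the right side has mean at most $C_s\rho$ at $v=X$. ∎

*Proof of Lemma 2.* Let $\rho^2=\mathbb E\|V\|^2$. On $\{j-1\le\|\xi\|<j\}$ we have $\|V\|\le(j+1)\rho$ and $e^{\|\xi\|^2/8}\le e^{-(j-1)^2/8}e^{\|\xi\|^2/4}$. Up to a constant factor, weighting by $e^{\|\xi\|^2/4}$ doubles the covariance of $\xi$. Tameness therefore bounds the expectation by $C_s\rho\sum_{j\geq1}(j+1)e^{-(j-1)^2/8}$. ∎

*Proof of Lemma 3.* First replace $V$ by a fixed unit vector $u$, and $\mathsf p$ by a continuous, compactly supported weight.

We use the slicing theorems for BV functions [16, Section 3.11]. On almost every line parallel to $u$, the derivative of $\beta$ is a locally finite measure $\mathsf m$. Its local variation is integrable over the lines. Its atoms are the points of $J$ on the line, with masses $\pm[\beta]$.

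The contribution of one line is $\iint k_s(x_1,x_2)\,\mathsf m(dx_1)\otimes\mathsf m(dx_2)$, where
$$k_s(x_1,x_2)=\frac1s\int\mathsf p(x)\,\mathbf 1\{|x-x_1|,|x-x_2|<s/2\}\,dx\longrightarrow\mathsf p(x_1)\mathbf 1\{x_1=x_2\}.$$
It therefore converges to the sum of $\mathsf p[\beta]^{\otimes2}$ over the atoms. Since $\beta$ is bounded, it is dominated by a constant times the local variation of $\mathsf m$. Integrating over the lines and applying the area formula gives the limit $\int_J\mathsf p\,|\mathbf nu^\top|\,[\beta]^{\otimes2}d\mathcal H$. By scaling, this holds for every $u$.

For the actual density, Lemma 2 bounds the contribution of $\{\|X\|>R\}$ by $C\|u\|(\mathbb P(\|W\|>R/2)+e^{-cR^2})$, uniformly in $s$. So the restriction on the support can be removed.

Now average over $u=V$, using dominated convergence and $\mathbb E|\mathbf nV^\top|=\sqrt{2/\pi}\,\|\mathbf n\|_\Delta$. The convergence is uniform in $\Delta$ because, by Lemma 2, the left sides are $\frac12$-Hölder in $\Delta$ uniformly in $s$. ∎

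## B Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (a) We can write $N^\pm=M+M^\pm$ with independent $M\sim\mathcal N(0,\tau_t-\Delta/2)$ and $M^\pm\sim\mathcal N(0,\Delta/2)$. Thus
$$\Phi_t(\Delta)=2\,\mathbb E\operatorname{Cov}\big(\phi_t(M+M^+,W)\mid M,W\big). \tag{16}$$
Increasing $\Delta$ amounts to conditioning on less, which gives monotonicity. Formula (16) also gives $\Phi_t\preceq2\mu_{t+1}$, and hence the bound on $\mathsf F_t$.

Expand in Hermite polynomials of $M^+$, given $(M,W)$. For each $v\in E$, Mehler's formula gives
$$v\Phi_t(s\Delta)v^\top=\sum_{k\ge1}c_k\big(1-(1-s)^k\big),\qquad c_k\ge0,$$
which is concave in $s$. Consequently, if $\Delta\succeq s\Delta'$ with $s\le1$, then $\mathsf F_t(\Delta)\succeq s\mathsf F_t(\Delta')$. So $\mathsf F_t$ does not increase $\mathsf d$. The Hölder bound follows from Lemma 2 by coupling the Gaussians through the square roots of their covariances.

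(b) The difference of the outputs is $V+\beta_t(N^++W)-\beta_t(N^-+W)$. By Lemma 2, the terms of $\Phi_t$ containing $V$ are $O(\|\Delta\|)$. Replacing the covariance of $\bar N$ by $\tau_t$ also costs $O(\|\Delta\|)$, since the square root is Lipschitz near $\tau_t$. Now apply Lemma 3.

(c) By monotonicity, it suffices to prove (4) for small $\Delta$.

In the stationary case, suppose $v\mathcal J(\Delta)v^\top=0$ with $v\ne0$ and $\Delta\succeq u^{\otimes2}\ne0$. At almost every point of $J$, either $\mathbf nu^\top=0$ or $[\beta]v^\top=0$. By Lemma 1, these conditions confine $\mathbf n$ to two hyperplanes, which is excluded. By compactness, $\mathcal J(\Delta)\succeq cI$ on $\{\operatorname{tr}\Delta=1\}$, and (b) gives (4).

For the $\ell_0$ penalty, almost everywhere,
$$\beta_t(v)=\beta^\circ(v\gamma_t^{1/2})\gamma_t^{-1/2}(I-D_t)^{-1},\qquad\beta^\circ(v)=-v\mathbf 1\{\|v\|\le\sqrt{2\lambda}\}.$$
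Uniformly in $t$ and $\Delta$, the density of $(\bar N+W)\gamma_t^{1/2}$ is at least a constant times one fixed Gaussian density. The jump set of $\beta^\circ$ is a sphere. Lemma 3, applied to $\beta^\circ$ and this Gaussian, therefore gives (4) uniformly in $t$. ∎

*Proof of Corollary 1.* Part (b) is Theorem 1(a). Part (c) follows from Theorem 1(c) and the identity
$$\big|\tfrac12(x_t+x_t')\big|^2=\tfrac12\big(|x_t|^2+|x'_t|^2\big)-\tfrac14|\dot x_t|^2 .$$

For (a), the indicators $\iota_t(v)=\mathbf 1\{\|v\|_{\gamma_t}>\sqrt{2\lambda}\}$ are tame, uniformly in $t$. Steps 1–3 of Lemma 4 and the comparison in its Step 5 use only tameness. So the fraction of rows on which the supports differ at iteration $t+1$ is
$$\mathbb E\big(\iota_t(N^++W)-\iota_t(N^-+W)\big)^2+o(\rho_t),$$
with $\Delta=\Delta_t$. This is at most $C\rho_t$ by Lemma 2. It is at least $c\rho_t$ by the argument for Proposition 1(c). Since $\rho_t\asymp n^{-2^{-(t+1)}}$, part (a) follows. ∎

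## C Proof of the Cutoff Profile

*Proof of Theorem 2.* The map $\mathsf G=\mathcal T\circ\mathcal J$ is monotone and homogeneous of degree $\frac12$. By (4) and Proposition 1(b), it sends nonzero semidefinite matrices to positive definite ones, and
$$\mathsf d(\mathsf F\Delta,\mathsf G\Delta)\to0\qquad\text{as }0\neq\Delta\to0.$$
Monotonicity and homogeneity make $\mathsf G$ a $\frac12$-contraction for $\mathsf d$. It therefore has a unique positive definite fixed point $\Delta_*$.

**The profile.** Put $\mathsf Q(u)=e^{-2^{-u}}\Delta_*$, so that $\mathsf G\mathsf Q(u)=\mathsf Q(u+1)$. Since $\mathsf Q(1-t_*)=\sqrt\varepsilon\,\Delta_*$, there is a constant $R>0$ with $\mathsf d(\bar\Delta_1,\mathsf Q(1-t_*))\le R$. Define
$$\delta(u)=\sup\big\{\mathsf d(\mathsf F\Delta,\mathsf G\Delta):0\prec\Delta\preceq e^R\mathsf Q(u)\big\}.$$
This is nondecreasing and tends to zero as $u\to-\infty$. Fix $u_0$ so negative that $e^R\mathsf Q(u_0)\preceq2\tau$ and $\delta(u_0)\le R/2$.

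Let $u\le u_0$ and $\mathsf d(\Delta,\mathsf Q(u-j))\le R$. Each of the next $j$ applications of $\mathsf F$ halves the distance to the corresponding value of $\mathsf Q$ and adds at most $\delta(u)$. In particular, the distance stays at most $R$, and
$$\mathsf d\big(\mathsf F^j\Delta,\mathsf Q(u)\big)\le2^{-j}\,\mathsf d\big(\Delta,\mathsf Q(u-j)\big)+2\delta(u). \tag{17}$$

Since $\mathsf F$ does not increase $\mathsf d$, it follows that for any real $u$ and all large $k$,
$$\sup_j\mathsf d\big(\mathsf F^{k+j}\mathsf Q(u-k-j),\ \mathsf F^k\mathsf Q(u-k)\big)\le2\delta(u-k).$$
So $\mathsf P(u)$ exists and $\mathsf P(u+1)=\mathsf F\mathsf P(u)$. Moreover, $\mathsf d(\mathsf P(u),\mathsf Q(u))\le2\delta(u)$ for $u\le u_0$, which gives the limit at $-\infty$.

**Convergence to the profile.** Let $t'=\min(t_n,\lfloor t_*/2\rfloor)$. By (17),
$$\mathsf d\big(\bar\Delta_{t'},\mathsf P(t'-t_*)\big)\le2^{1-t'}R+4\delta(t'-t_*)\to0 .$$
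Applying $\mathsf F$ preserves this bound at all later times. Theorem 1(b) transfers it to $\Delta_t$.

**The limit at $+\infty$.** For $\Delta\ne0$ and $v\neq0$, the concave function $s\mapsto v\mathsf F(s\Delta)v^\top$ vanishes at zero and has infinite slope there, by (4). Hence $\mathsf F(s\Delta)\succ s\mathsf F(\Delta)$ for $0<s<1$. So $\mathsf F$ strictly decreases every nonzero Thompson distance. Nonzero fixed points are positive definite by (4), so there is at most one.

For small $s>0$ we have $\mathsf F(sI)\succeq sI$, and also $\mathsf F(2\tau)\preceq2\tau$. The monotone sequences $\mathsf F^k(sI)$ and $\mathsf F^k(2\tau)$ thus converge to the same fixed point $\Delta_\infty$. Choose $s$ so that $sI\preceq\mathsf P(u)\preceq2\tau$ for all $u\in[u_0-1,u_0]$. Then $\mathsf P(u+k)$ lies between the two sequences, and so $\mathsf P(u)\to\Delta_\infty$ as $u\to+\infty$. ∎
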